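\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{Uniqueness of Staircase Matrix Completion and Rank-One Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of F.~Wang says that a matrix of rank $r$ sampled along a staircase of blocks is determined by its samples exactly when every corner of the staircase has rank $r$. We give a short and elementary proof. A deficient corner yields a rank-one term of the matrix that vanishes on a whole step of the staircase. That step cuts the pattern in two, so this one term can be varied without changing any sample. The argument uses no generalized inverses and no reduction to small patterns. It also shows that a completion which is not unique is not even locally unique.
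\end{abstract}

{\bf Keywords:} Low-rank matrix completion, unique recovery, staircase pattern

{\bf AMS subject classifications:} 15A83, 15A03, 05C50

\section{Introduction}

Whether a low rank matrix can be recovered from some of its entries depends on both their positions and their values. Wang~\cite[Theorem~2.8]{wang} gave an exact criterion, with no genericity assumption, when the positions form a staircase. The purpose of this paper is to simplify its proof.

\subsection{The completion model}

Throughout, $Z\in\R^{m\times n}$ has rank $r\ge1$, and $\hat E$ is the set of sampled positions. A \emph{completion} is a matrix $M\in\R^{m\times n}$ with
\begin{equation}
\rank(M)\le r,\qquad M_{pq}=Z_{pq}\quad\text{for all }(p,q)\in\hat E .
\end{equation}
We call $Z$ \emph{unique} if it is the only completion, and \emph{locally unique} if it is an isolated point of the set of completions. A \emph{biclique} is a nonempty product set $U\times V\subseteq\hat E$. The submatrix of $Z$ with rows $U$ and columns $V$ is written $Z[U,V]$.

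\subsection{Earlier proof and related work}

The only proof of the staircase theorem that we know is the one in~\cite{wang}. Its main part is the necessity of the rank condition. Patterns of two, three, four and five bicliques are treated in turn, using Schur complements formed with Moore--Penrose inverses and cases according to ranks and range inclusions (Theorems 2.2, 2.4, 2.6 and Propositions 2.5, 2.7 there). The reduction of a general staircase to these patterns is then stated without details. For necessity, Lemma~\ref{lem:cut} below replaces all five results, and it is applied once, to the whole matrix.

The ingredients have precedents. Our proof of sufficiency is the standard one by vanishing minors; see \cite[Proposition~2.12]{kt}, \cite{sxz} and \cite[Corollary~2.3]{wang}. It is well known that a rank-one matrix cannot be recovered from a disconnected pattern \cite{cr,sc}. Small separators are known to obstruct uniqueness for generic frameworks~\cite{hendrickson}, matrices~\cite[Proposition~2.13]{kt} and subspaces~\cite{pnb}. The two deformations in Lemma~\ref{lem:cut} also have counterparts in Wang's proofs of Theorems 2.2 and 2.4, which respectively add a vector to a column and scale two Schur complement blocks by $2$ and $\frac12$. Our contribution is to deform only a single rank-one term, chosen to vanish on a separator. The ranks of the other blocks and the length of the staircase then play no role.

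Uniqueness of completions of minimum rank was studied earlier for triangular~\cite{kw} and block tridiagonal~\cite{bw} patterns. In the present model $r$ is prescribed and may exceed the minimum. Recovery of positive semidefinite matrices from principal blocks is treated in~\cite{by}. None of the cited results is used in our proof.

\section{Completion by merging and cutting}

We prove one lemma for each direction of the theorem.

\subsection{Merging two blocks}

\begin{lemma}\label{lem:merge}
Let $M$ have rank at most $r$ and agree with $Z$ on $I\times J$ and on $I'\times J'$. If $Z[I\cap I',J\cap J']$ has rank $r$, then $M$ agrees with $Z$ on $(I\cup I')\times(J\cup J')$.
\end{lemma}

\begin{proof}
Choose a nonsingular $r\times r$ submatrix $A=Z[R,C]$ of the intersection. Let $p\in I\cup I'$ and $q\in J\cup J'$. The column $b=Z[R,q]$ and the row $c=Z[p,C]$ each lie in one of the two given blocks, so they are the same in $M$. The matrix
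\[
\begin{bmatrix}A&b\\ c&M_{pq}\end{bmatrix}
\]
is formed from $r+1$ rows and $r+1$ columns of $M$, possibly with repetitions, and is therefore singular. Hence $M_{pq}=cA^{-1}b$. For the same reason $Z_{pq}=cA^{-1}b$.
\end{proof}

\subsection{Cutting a rank-one term}

\begin{lemma}\label{lem:cut}
Split the rows into two sets $I_1,I_2$ and the columns into two nonempty sets $J_1,J_2$. Suppose that a nonzero vector $u\in\Range(Z)$ vanishes in every row that contains a sampled position of $I_1\times J_2$ or $I_2\times J_1$. Then $Z$ is not locally unique.
\end{lemma}

\begin{proof}
Extend $u$ to a basis of $\Range(Z)$ and expand the columns of $Z$ in it. This gives $Z=Z_0+uv^T$ with $\rank(Z_0)\le r-1$, and so $v\ne0$. Split $u=(u_1,u_2)$ and $v=(v_1,v_2)$ like the rows and columns, and put
\[
N(x,y)=\begin{bmatrix}u_1v_1^T&u_1x^T\\ u_2y^T&u_2v_2^T\end{bmatrix},
\qquad x\in\R^{J_2},\ y\in\R^{J_1}.
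\]
By hypothesis, the sampled entries in the off-diagonal blocks are zero for all $x$ and $y$. So $N(x,y)$ agrees with $N(v_2,v_1)=uv^T$ on $\hat E$, and $Z_0+N(x,y)$ is a completion whenever $N(x,y)$ has rank at most one.

If $u_1$ and $u_2$ are both nonzero, take
\[
N(tv_2,t^{-1}v_1)=\begin{bmatrix}u_1\\ t^{-1}u_2\end{bmatrix}
\begin{bmatrix}v_1^T& tv_2^T\end{bmatrix},\qquad t>0 .
\]
These matrices are distinct because $v\neq0$, and they tend to $uv^T$ as $t\to1$.

Otherwise we may assume by symmetry that $u_2=0$, and we take $N(x,0)=u\begin{bmatrix}v_1^T&x^T\end{bmatrix}$ with $x$ arbitrary. These matrices are distinct because $u\ne0$, and they tend to $uv^T$ as $x\to v_2$.
\end{proof}

\subsection{The staircase}

Let $\hat E=\alpha_1\cup\dots\cup\alpha_l$, where the bicliques $\alpha_i=U_i\times V_i$ are labelled alternately \emph{horizontal} and \emph{vertical}, starting with either label. They form a \emph{staircase} if the following hold.
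\begin{itemize}
\item[(S1)] Each row and each column meets some $\alpha_i$, and the indices $i$ for which it does so are consecutive.
\item[(S2)] If $\alpha_i$ is horizontal and $\alpha_j$ is next to it ($j=i\pm1$), then $U_i\subsetneq U_j$ and $V_j\subsetneq V_i$.
\item[(S3)] $\alpha_{i-1}\cap\alpha_{i+1}=\emptyset$ for $1<i<l$.
\end{itemize}
Section~\ref{sect:hyp} compares these conditions with the wording in~\cite{wang}. They are preserved by reversing the chain, and by transposing the matrix and exchanging the two labels. The \emph{corners} are the submatrices $C_i$ of $Z$ on $\alpha_i\cap\alpha_{i+1}$, for $1\le i<l$. Here is a staircase with $l=5$, where each symbol is a block and the question marks are not sampled:
\begin{equation}
\begin{bmatrix}
*&C_1&?&?&?\\
?&*&?&?&?\\
?&C_2&*&C_3&?\\
?&?&?&*&?\\
?&?&?&C_4&*
\end{bmatrix}.
\end{equation}

\begin{theorem}[Wang]\label{thm:main}
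Let $Z$ have rank $r$ and be sampled on a staircase. If every corner has rank $r$, then $Z$ is unique. Otherwise $Z$ is not locally unique, and it has infinitely many completions of rank exactly $r$.
\end{theorem}

\begin{proof}
Suppose that every corner has rank $r$, and let $M$ be a completion. Then $M$ agrees with $Z$ on $(U_1\cup\dots\cup U_k)\times(V_1\cup\dots\cup V_k)$ for each $k$. Indeed, this is given for $k=1$, and Lemma~\ref{lem:merge} passes from $k$ to $k+1$, since the intersection of this block with $\alpha_{k+1}$ contains $C_k$. For $k=l$ we get $M=Z$.

Suppose now that a corner $Z[U,V]$ has rank less than $r$. Factor $Z=PQ$, with $P\in\R^{m\times r}$ and $Q\in\R^{r\times n}$ of rank $r$. Then $Z[U,V]=P_UQ_V$, where $P_U$ consists of the rows $U$ of $P$ and $Q_V$ of the columns $V$ of $Q$. If both factors had rank $r$, so would their product. After transposing if necessary, we thus have $P_Uw=0$ for some $w\ne0$. So $u=Pw$ is a nonzero vector of $\Range(Z)$ that vanishes on $U$.

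After reversing the chain if necessary, the corner lies on $\alpha_k\cap\alpha_{k+1}$ with $\alpha_k$ horizontal, so that $U=U_k$. Put
\[
I_2=\bigcup_{i>k}U_i,\qquad J_2=\bigcup_{i>k}V_i,
\]
and let $I_1,J_1$ be their complements. Then $J_2\supseteq V_{k+1}\neq\emptyset$, and $J_1\supseteq V_k\setminus V_{k+1}\ne\emptyset$ by (S1) and (S2).

Consider a sampled position $(p,q)\in\alpha_i$ with $p\notin U_k$; in particular $i\ne k$. If $i>k$, it lies in $I_2\times J_2$. If $i<k$, then $p\in I_1$ by (S1). Also $q\in J_1$, for otherwise (S1) gives $q\in V_{k-1}\cap V_{k+1}$, and then (S2) gives $U_k\times\{q\}\subseteq\alpha_{k-1}\cap\alpha_{k+1}$, contrary to (S3).

Thus $I_1\times J_2$ and $I_2\times J_1$ are sampled only in the rows $U_k$, where $u$ vanishes. By Lemma~\ref{lem:cut}, every neighbourhood of $Z$ contains infinitely many completions. Those close enough to $Z$ have rank exactly $r$, because a nonzero $r\times r$ minor stays nonzero.
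\end{proof}

\section{The hypotheses on the chain of bicliques}\label{sect:hyp}

The printed hypotheses of \cite[Theorem~2.8]{wang} include the covering of all rows and columns, condition (S3) and, for $l\ge3$, the inclusions of (S2) in non-strict form. Three further features of a staircase are conveyed there by the picture (2.4) and by the preceding block matrices. We have written them into (S1) and (S2), because the necessity statement is false if any one of them is omitted. The proof of sufficiency uses none of them.

\emph{The chain does not return to a row or column that it has left.} This is the consecutiveness in (S1), which Wang also uses, as the induced subtree property, in \cite[Theorem~3.1]{wang}. Take $r=1$ and
\[
\begin{bmatrix}1&1&?&1\\ ?&0&0&?\\ ?&?&1&1\end{bmatrix},
\]
and let the six bicliques be the pairs of successive positions in the list
\[
(1,1),\ (1,2),\ (2,2),\ (2,3),\ (3,3),\ (3,4),\ (1,4).
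\]
All the other conditions hold, and two corners are zero. In a completion, however, column $2$ forces the second row to vanish, and column $4$ forces the first and third rows to be equal. This determines every entry.

\emph{The two end bicliques extend beyond their corners.} This is all that strictness in (S2) adds, since the other strict inclusions follow from the non-strict ones and (S3). Let $Z$ be the $2\times2$ identity matrix, and let $\alpha_1,\alpha_2,\alpha_3$ be its first row, the whole matrix and its second row. Both corners have rank $1<r$, although nothing is missing. An end biclique contained in its neighbour can be deleted without changing $\hat E$, so strictness excludes no sampling pattern.

\emph{The inclusions in (S2) hold also when $l=2$.} Wang's own example \cite[(2.2)]{wang} has two bicliques without these inclusions. Their intersection has rank $1$, and the completion of rank $2$ is unique.

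\section{Conclusion}

Corners of rank $r$ let the blocks of a staircase be merged one at a time. A corner of smaller rank gives a rank-one term whose two sides are not linked by any nonzero sample, and varying that term produces a curve of completions through $Z$. These two facts prove Wang's criterion, together with the equivalence of local and global uniqueness for staircases.

\begin{thebibliography}{10}

\bibitem{by}
W.~E. Bishop and B.~M. Yu.
\newblock Deterministic symmetric positive semidefinite matrix completion.
\newblock In {\em Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{bw}
A.~A. Bostian and H.~J. Woerdeman.
\newblock Unicity of minimal rank completions for tri-diagonal partial block matrices.
\newblock {\em Linear Algebra and its Applications}, 325:23--55, 2001.

\bibitem{cr}
E.~J. Cand\`es and B.~Recht.
\newblock Exact matrix completion via convex optimization.
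\newblock {\em Foundations of Computational Mathematics}, 9:717--772, 2009.

\bibitem{hendrickson}
B.~Hendrickson.
\newblock Conditions for unique graph realizations.
\newblock {\em SIAM Journal on Computing}, 21(1):65--84, 1992.

\bibitem{kw}
M.~A. Kaashoek and H.~J. Woerdeman.
\newblock Unique minimal rank extensions of triangular operators.
\newblock {\em Journal of Mathematical Analysis and Applications}, 131:501--516, 1988.

\bibitem{kt}
F.~Kir\'aly and R.~Tomioka.
\newblock A combinatorial algebraic approach for the identifiability of low-rank matrix completion.
\newblock arXiv:1206.6470, 2012.

\bibitem{pnb}
D.~L. Pimentel-Alarc\'on, R.~D. Nowak, and N.~Boston.
\newblock Deterministic conditions for subspace identifiability from incomplete sampling.
\newblock arXiv:1410.0633, 2014.

\bibitem{sxz}
A.~Shapiro, Y.~Xie, and R.~Zhang.
\newblock Matrix completion with deterministic pattern -- a geometric perspective.
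\newblock arXiv:1802.00047, 2018.

\bibitem{sc}
A.~Singer and M.~Cucuringu.
\newblock Uniqueness of low-rank matrix completion by rigidity theory.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 31(4):1621--1641, 2010.

\bibitem{wang}
F.~Wang.
\newblock Uniqueness of low rank matrix completion and Schur complement.
\newblock arXiv:2206.15018, 2022.

\end{thebibliography}

\end{document}
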